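# Near-Exact Kernel Change-Point Detection in Quasi-Linear Time From Bounded Random Features

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the cost of minimizing the kernel least squares criterion that segments $T$ samples in $\mathbb R^d$. Exact dynamic programming and its greedy substitute both take quadratic time. We show that this cost can be removed at the price of a factor $1+\eta$ on the penalty alone. The kernel must have bounded random features that can be drawn and evaluated in time $\mathcal O(d)$, as the Gaussian and Laplace kernels do. For every signal and every penalty $\beta\ge1$, our algorithm returns, with high probability, a segmentation whose penalized criterion is at most the exact minimum for the penalty $(1+\eta)\beta$. It takes time $dT\eta^{-4}$, up to logarithmic factors. Under independent bounded noise and a large enough penalty of order $\ln T$, the output satisfies an oracle inequality. If every change also has enough energy, the output has the right number of changes, and a logarithmically small $\eta$ locates each at the parametric rate. For the linear kernel, the algorithm is deterministic and takes time $\mathcal O(d\eta^{-1}T\ln T)$. Under the Strong Exponential Time Hypothesis, exact minimization for Gaussian kernels in polylogarithmic dimension needs nearly quadratic time.**

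***Index Terms*—Change-point detection, kernel methods, approximation algorithms, random features.**

## I. Introduction

Long recordings of physical or physiological systems usually pass through several regimes, which must be separated before they can be analyzed. When no parametric model is trusted, a standard approach maps the samples to a reproducing kernel Hilbert space and fits a piecewise constant signal there by least squares [1]. The minimizer satisfies an oracle inequality [2] and locates the changes consistently [3]. Its main drawback is its computational cost.

Truong, Oudre and Vayatis [4] separate this cost into two quadratic phases: an *initialization* that forms the Gram matrix, and an *estimation* by dynamic programming. Their greedy method, `gkCPD`, makes the second phase linear per change-point. It keeps the first phase, and it no longer minimizes the criterion. They present it as a compromise between accuracy and speed. This paper asks how much accuracy must really be given up to make both phases quasi-linear.

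### A. Problem Formulation

*1) Criterion:* Let $x_1,\dots,x_T\in\mathbb R^d$ with $T\ge2$. Let $k$ be a kernel with Hilbert space $\mathcal H$, and put $y_t:=k(x_t,\cdot)$. An interval is a set $(a,b]=\{a+1,\dots,b\}\subset(0,T]$, and $\bar y_I$ is the mean of $y$ on the interval $I$. A *segmentation* $S$ of an interval is a partition of it into $|S|$ intervals, called segments. Define

$$c(I):=\sum_{t\in I}\|y_t-\bar y_I\|^2,\qquad V(S):=\sum_{I\in S}c(I).$$

When the number of changes is unknown, the problem is to solve

$$\min_S\ V(S)+\beta|S| \tag{1}$$

over the segmentations of $(0,T]$. When it is known, the target is $V_K$, the minimum of $V$ over segmentations with at most $K$ change-points.

For a noisy signal, $V$ is of order $T$, while the decision to declare a change rests on differences of order $\beta\asymp\ln T$. A fixed relative error on $V$ can therefore hide changes. We allow an error on the penalty only.

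**Definition 1:** A segmentation $\widehat S$ of $(0,T]$ is *$(\beta,\eta)$-optimal* if

$$V(\widehat S_J)+\beta|\widehat S_J|\le V(S)+(1+\eta)\beta|S| \tag{2}$$

for every union $J$ of consecutive segments of $\widehat S$ and every segmentation $S$ of $J$. Here $\widehat S_J$ is the restriction of $\widehat S$ to $J$.

The case $J=(0,T]$ compares $\widehat S$ with the global optimum. For $\eta=0$, the definition describes the exact solutions of (1).

*2) Kernels:* We count real arithmetic operations and draws of a uniform index at unit cost.

**Assumption 1:** There is a random function $\phi:\mathbb R^d\to[-1,1]$ such that $k(x,x')=2\,\mathbb E[\phi(x)\phi(x')]$. Drawing $\phi$, or evaluating it at one point, takes at most $D$ operations.

By Bochner's theorem, every continuous translation-invariant kernel with $k(x,x)=1$ has this form, with $\phi(x)=\cos(\langle w,x\rangle+b)$ for random $w$ and $b$ [5]. For the Gaussian, Laplace and Matérn kernels, $D=\mathcal O(d)$ at any bandwidth.

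### B. Related Work

Exact solvers can be pruned [6] or run in linear memory [7], but they remain quadratic in the worst case. The low-rank heuristic of [7] is faster and has no guarantee of the form (2). Greedy detection does not satisfy (2) either. For a bump of fixed height and width $\sqrt T$ in the middle of a constant signal, one cut lowers $V$ by $\mathcal O(1)$, while two cuts can lower it by order $\sqrt T$. With $\beta\asymp\ln T$, the stopping rule of [4] then halts at the first iteration.

When segment costs are cheap to evaluate, there are fast approximation schemes for $V_K$ [8], [9] and for the scalar version of (1) [10]. Their factor $1+\eta$ multiplies the whole objective, which permits an error of order $\eta T$. Greedy merging [11] is fast but returns extra segments. Quasi-linear multiscale procedures with optimal or nearly optimal rates exist for scalar mean shifts [12], [13]. They do not minimize (1), and their guarantees require a signal model. With a nonlinear kernel, all these methods would also need segment statistics whose direct evaluation is quadratic.

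That last obstacle has been studied for a single two-sample comparison. The general random-feature guarantee of [14] uses a number of features proportional to the sample size. Compression [15] reaches quasi-linear time under tail conditions. Fast summation [16] reaches it for product kernels, with a cost exponential in $d$. The on-line detector of [17] is analyzed with at least order $\kappa^{-4}$ features for a change of size $\kappa$. For the Gaussian kernel, we know of no earlier algorithm that guarantees (2) in time subquadratic in $T$ and polynomial in $d$.

### C. Contributions

We describe an algorithm, `qkCPD`, that never forms the Gram matrix (Section II). Under Assumption 1, it returns a $(\beta,\eta)$-optimal segmentation of any signal with high probability, in quasi-linear time. One initialization serves all penalties above a chosen level and all prescribed numbers of changes. We then derive an oracle inequality and localization bounds from (2), under conditions on the noise and the jumps (Section III). A deterministic version handles the linear kernel (Section IV). Finally, a conditional lower bound shows that $\eta=0$ is out of reach (Section V). Proofs are in the appendices.

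## II. Proposed Approach

Fix $\eta,\beta_0\in(0,1]$ and $\alpha\in(0,1)$. Here $\beta_0$ is the smallest penalty of interest and $\alpha$ is the failure probability. Set

$$L:=\lfloor\log_2T\rfloor+1,\qquad p:=\lceil320/\eta\rceil,\qquad \tau:=\eta/(120L).$$

### A. Heuristics for `qkCPD`

A cost $c(I)$ is typically of order $|I|$, and plain sampling does not estimate it to within $\eta\beta$ cheaply. We instead write all costs as sums of shared coefficients and estimate each coefficient once. The resulting criterion may be far from $V$. However, when two segmentations are compared, all but $\mathcal O(L)$ coefficients per segment cancel, together with their errors. If one of the two is optimal, its remaining coefficients are small, because otherwise further cuts would improve it.

The basic identity is the following. For a partition of $I$ into intervals $A$ and any $\mu\in\mathcal H$,

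$$\sum_{t\in I}\|y_t-\mu\|^2=\sum_A\big(c(A)+|A|\,\|\bar y_A-\mu\|^2\big). \tag{3}$$

Define the *oscillation*

$$\gamma(I):=\max_{A\subset I}|A|\,\|\bar y_A-\bar y_I\|^2,\qquad \gamma(S):=\max_{I\in S}\gamma(I),$$

where $A$ ranges over intervals. Identity (3) gives two facts.

- **(F1)** Some refinement of $S$ with at most two more segments lowers $V$ by at least $\gamma(S)$.
- **(F2)** Every refinement $U$ of $S$ satisfies $0\le V(S)-V(U)\le|U|\gamma(S)$.

### B. Frames

We first reduce the set of levels that a segment may take, without restricting its endpoints. The construction adapts the sparse interval systems used for scan statistics [18], [19].

A *frame* is a pair $F=(g,Q)$. The mesh $g\ge1$ is a power of two. The core $Q=(l,r]$ is an interval whose endpoints are multiples of $g$. We require $|Q|\le2pg$, and also $|Q|\ge pg$ if $g>1$. An interval $(a,b]$ *fits* $F$ if

$$l-g<a\le l\qquad\text{and}\qquad r\le b<r+g.$$

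For any interval $A$, let $C(A,F):=\sum_{t\in A}\|y_t-\bar y_Q\|^2$.

**Lemma 1:** Every interval fits some frame. If $I$ fits $F$, then

$$c(I)\le C(I,F)\le c(I)+8\gamma(I)/p.$$

### C. The Surrogate Criterion

A *dyadic* interval has the form $(i2^j,(i+1)2^j]$. The maximal dyadic subintervals of $A$ form a partition $\mathcal D(A)$ of $A$. It has at most two members of each length, so $|\mathcal D(A)|\le2L$. For a dyadic interval $B$ with halves $B^-$ and $B^+$, define the *coefficients*

$$h(B):=\tfrac{|B|}{4}\|\bar y_{B^-}-\bar y_{B^+}\|^2,\qquad e(B,F):=|B|\,\|\bar y_B-\bar y_Q\|^2,$$

with $h(B)=0$ for singletons. The $h(B)$ are squared Haar coefficients, a classical tool for histogram approximation [20]. Repeated use of (3) gives

$$c(B)=\sum_{B'\subset B}h(B'),\qquad C(A,F)=\sum_{B\subset A}h(B)+\sum_{B\in\mathcal D(A)}e(B,F), \tag{4}$$

where $B$ and $B'$ always denote dyadic intervals.

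Suppose that each coefficient $z$ in use has one estimate $\tilde z\ge0$, with

$$|\sqrt{\tilde z}-\sqrt z|\le\tau\sqrt{\beta_0}. \tag{5}$$

Let $\widetilde C(A,F)$ be the second expression in (4), computed from these estimates. The surrogate criterion is

$$W(S):=\frac1{1-\tau}\sum_{I\in S}\ \min_{F:\ I\text{ fits }F}\widetilde C(I,F).$$

This criterion can be minimized on a sparse graph. Let $(a,b]$ fit $F=(g,(l,r])$. A dyadic subinterval of $(a,b]$ either lies within one cell of the grid of mesh $g$, or is a union of such cells and so lies in $Q$. In both cases it lies in one of $(a,l]$, $Q$ and $(r,b]$. Hence, with empty intervals costing zero,

$$\widetilde C((a,b],F)=\big[\widetilde C((a,l],F)+\widetilde C(Q,F)\big]+\big[\widetilde C((r,b],F)\big]. \tag{6}$$

Create a node for each time $0,\dots,T$ and a node for each frame. Add edges $a\to F$ and $F\to b$, weighted by the two brackets of (6) divided by $1-\tau$. The graph is acyclic. Its paths from $0$ to $T$ are exactly the segmentations with a fitting frame chosen for each segment.

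**Algorithm 1: `qkCPD`.**

```
Input: signal x; η, α, β0; a penalty β ≥ β0 or a number K.
Initialization:
    Estimate each coefficient used in (6) once, by Lemma 2.
    Build the weighted graph.
Estimation:
    If β is given, find a shortest path from 0 to T,
        charging an extra (1 + η/2)β for each frame.
    If K is given, find a shortest path from 0 to T
        through exactly K + 1 frames.
Output: the segmentation given by the time nodes of the path.
```

### D. Avoiding the Gram Matrix

Each coefficient is a rescaled squared distance between two kernel means. We estimate such a distance by evaluating many features on few samples and few features on many samples.

**Lemma 2:** Suppose that Assumption 1 holds. For any intervals $A,A'$ and any $\xi,\delta\in(0,1)$, one can compute a nonnegative number that is within $\xi$ of $\|\bar y_A-\bar y_{A'}\|$ with probability at least $1-\delta$. This takes $\mathcal O\big(D\xi^{-2}\ln^2(2/\xi)\ln(2/\delta)\big)$ operations.

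The estimator combines antithetic multilevel Monte Carlo [21] with thresholding, as used for quadratic functionals [22]. Its allocation of samples follows Levin's strategy from property testing [23].

### E. Complexity Analysis

There are at most $L$ meshes and at most $2pT/g$ frames of mesh $g$. Each such frame has at most $2g$ edges, so the graph has at most $4pLT$ edges. Estimation therefore takes $\mathcal O(pLT)$ operations for a penalty, and $K+1$ times as many for a prescribed $K$.

A frame needs $e(B,F)$ only when $B\in\mathcal D(Q)$ or when $B$ lies in one of the two grid cells adjacent to $Q$. These intervals have total length at most $2g(p+L)$. The sum of $|B|$ over all coefficients in use is thus at most

$$N:=LT+4p(p+L)LT=\mathcal O(\eta^{-2}L^2T).$$

Apply Lemma 2 to each coefficient, with $\xi=\tau\sqrt{\beta_0/|B|}$ and $\delta=\alpha/N$. Then (5) holds for all of them with probability at least $1-\alpha$. Since $\xi^{-2}=\mathcal O(|B|L^2\eta^{-2}\beta_0^{-1})$, the total cost is

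$$\mathcal O\Big(\frac{DT}{\eta^4\beta_0}\,\ln^7\frac{2T}{\alpha\eta\beta_0}\Big). \tag{7}$$

Once the $\tilde h(B)$ have been summed over dyadic subtrees, each edge weight takes $\mathcal O(L)$ operations. This cost is absorbed in (7).

## III. Theoretical Analysis

*1) Main Result:* The key step compares differences of $V$ with differences of $W$. The error involves the oscillation of only one of the two segmentations.

**Proposition 1:** If (5) holds, then any two segmentations $S,S'$ of the same interval satisfy

$$V(S)-V(S')\le W(S)-W(S')+\frac{\eta}{10}\big(\beta_0+\gamma(S')\big)\big(|S|+|S'|\big). \tag{8}$$

**Theorem 1:** Suppose that Assumption 1 holds, and let $x$ be any signal. The initialization of `qkCPD` has cost (7). With probability at least $1-\alpha$ over its random draws, both of the following statements hold.

(a) For every $\beta\ge\beta_0$, estimation takes $\mathcal O(\eta^{-1}T\ln T)$ operations and returns a $(\beta,\eta)$-optimal segmentation $\widehat S$. In particular,

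$$V(\widehat S)+\beta|\widehat S|\le\min_S\big\{V(S)+(1+\eta)\beta|S|\big\}.$$

(b) For every $0\le K<T$, estimation takes $\mathcal O((K+1)\eta^{-1}T\ln T)$ operations and returns a segmentation $\widehat S$ with exactly $K$ change-points such that

$$V(\widehat S)\le V_K+\eta(K+1)\big(\beta_0+V_K-V_{K+2}\big).$$

The samples may be dependent, periodic or adversarial. In (b), the error is measured by the gain that two further change-points would bring, and not by the size of $V_K$.

*2) Technical Assumptions:* For the statistical consequences, write $y_t=u_t+\varepsilon_t$ with $u$ deterministic. We use the noise condition of [4].

**Assumption 2:** The space $\mathcal H$ is separable. The $\varepsilon_t$ are independent and centered, and $\|\varepsilon_t\|\le M$ almost surely, for some $M>0$.

Pinelis' inequality [24, Thm. 3.5] states that, for any $n$ such variables and any $s>0$,

$$\mathbb P\Big(\max_{i\le n}\|\varepsilon_1+\dots+\varepsilon_i\|\ge s\Big)\le2e^{-s^2/(2nM^2)}. \tag{9}$$

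Put $\lambda:=2M^2\ln(2T^2/\alpha)$. By a union bound, the event

$$\Omega:=\Big\{\big\|\textstyle\sum_{t\in A}\varepsilon_t\big\|^2\le\lambda|A|\ \text{ for every interval }A\Big\}$$

has probability at least $1-\alpha$.

When $u$ is piecewise constant, let $t_1^\star<\dots<t_{K^\star}^\star$ be its change-points, with $t_0^\star=0$ and $t^\star_{K^\star+1}=T$. Let $\Delta_k:=t^\star_{k+1}-t^\star_k$, and let $\kappa_k$ be the norm of the jump at $t_k^\star$. Write $P_S$ for averaging over the segments of $S$, and $\|v\|^2=\sum_t\|v_t\|^2$ for a signal $v$.

*3) Statistical Consequences:*

**Theorem 2:** Suppose that Assumption 2 holds. Let $C_0=2\cdot10^4$, $\eta\le1/4$ and $\beta\ge C_0\lambda$. On $\Omega$, every $(\beta,\eta)$-optimal segmentation $\widehat S$ has the following properties.

(a) For arbitrary $u$,

$$\|P_{\widehat S}y-u\|^2\le\min_S\big\{3\|P_Su-u\|^2+6\beta|S|\big\}.$$

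(b) Suppose that $u$ is piecewise constant and

$$\kappa_k^2\min(\Delta_{k-1},\Delta_k)\ge C_0\beta\qquad(1\le k\le K^\star). \tag{10}$$

Then $\widehat S$ has exactly $K^\star$ change-points $\hat t_1<\dots<\hat t_{K^\star}$, and

$$\kappa_k^2\,|\hat t_k-t_k^\star|\le\max(4\eta\beta,X_k).$$

The random variables $X_k$ do not depend on $\widehat S$. They satisfy $X_k\le64\lambda$ on $\Omega$, and $\mathbb P(X_k\ge256M^2z)\le7e^{-z}$ for all $z\ge1$.

Take $\beta=C_0\lambda$ and $1/\eta=4\ln(2T^2/\alpha)$. On $\Omega$, each change is then located within order $M^2/\kappa_k^2$ samples, with an exponential tail. This rate and the logarithmic energy in (10) are the orders known to be necessary in the worst case for scalar Gaussian signals [12], [25]. Unlike the bounds in [3], they contain no factor that grows with $K^\star$.

For independent samples under Assumption 1, one may take $u_t=\mathbb Ey_t$, $M=2\sqrt2$ and $\beta_0=1$. With the choices above, `qkCPD` then achieves these guarantees with probability at least $1-2\alpha$, in time $DT$ up to logarithmic factors.

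## IV. Special Case of the Linear Kernel

When $y_t=x_t\in\mathbb R^d$, the identity

$$C(A,F)=\sum_{t\in A}\|y_t\|^2-2|A|\langle\bar y_A,\bar y_Q\rangle+|A|\,\|\bar y_Q\|^2$$

gives each edge weight exactly from cumulative sums, in $\mathcal O(d)$ operations. We can then run Algorithm 1 with $\tau=\beta_0=0$ and no sampling.

**Theorem 3:** For the linear kernel, any signal in $\mathbb R^d$, any $\beta>0$ and any $\eta\in(0,1]$, a $(\beta,\eta)$-optimal segmentation can be computed deterministically in $\mathcal O(d\eta^{-1}T\ln T)$ operations.

For an arbitrary kernel, the same identity can be evaluated in constant time from the cumulative Gram sums of [4] and the cumulative sums of $k(x_t,x_t)$. After that quadratic initialization, $\mathcal O(\eta^{-1}T\ln T)$ operations give (2), without Assumption 1.

## V. Discussion

### A. Hardness of Exact Minimization

**Proposition 2:** Assume the Strong Exponential Time Hypothesis (SETH), and let $\delta>0$. No algorithm solves (1) exactly in time $T^{2-\delta}(d\ln T)^{\mathcal O(1)}$ when its input is a signal in $\mathbb Z^d$, a Gaussian kernel and a penalty $\beta\in[1,2]$. This holds even when $d$ and the bit lengths of the input numbers are polylogarithmic in $T$.

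Under SETH, some approximation is therefore necessary in Theorem 1.

### B. Limitations

The constants and exponents in (7) are large and have not been optimized. For nonlinear kernels, Theorem 1 is a complexity result, and we report no experiments. The quasi-linear bound does not cover kernels that are available only through pointwise evaluations.

## VI. Conclusion

For kernels with efficiently computable bounded random features, both quadratic phases of kernel change-point detection can be made quasi-linear on every signal. When the penalty is bounded away from zero, the only loss is a factor $1+\eta$ on it, with high probability. Under the conditions of Theorem 2, this loss preserves the oracle inequality, the number of detected changes and the localization rate.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* Let $I=(a,b]$. For a power of two $g$, put $w_g:=\lfloor b/g\rfloor-\lceil a/g\rceil$, and note that $w_g\le2w_{2g}+2$. Take the smallest $g$ with $w_g\le2p$. If $g>1$, then $w_{g/2}\ge2p+1$, so $w_g\ge p$. Thus $I$ fits the frame with mesh $g$ and core $(g\lceil a/g\rceil,\,g\lfloor b/g\rfloor]$.

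Now let $I$ fit any frame $F=(g,Q)$. By (3), $C(I,F)-c(I)=|I|\,\|\bar y_Q-\bar y_I\|^2$. If $g=1$, then $Q=I$ and this is zero. Otherwise, $I\setminus Q$ consists of at most two intervals shorter than $g$. The residuals $y_t-\bar y_I$ sum to zero on $I$, so

$$|Q|\,\|\bar y_Q-\bar y_I\|\le2\sqrt{g\gamma(I)}.$$

The claim follows from $|I|\le2|Q|$ and $|Q|\ge pg$. ∎

*Proof of Lemma 2:* Given $\phi$, let $Z:=(\phi(x_s)-\phi(x_t))/2\in[-1,1]$, with $s$ and $t$ uniform on $A$ and $A'$. Put $m:=\mathbb E[Z\mid\phi]$ and $\theta:=(\mathbb Em^2)^{1/2}$. Assumption 1 gives $\|\bar y_A-\bar y_{A'}\|=\sqrt8\,\theta$.

*Construction.* Let $\sigma_j:=2^{-j/2}$. Let $q$ be the smallest integer with $68\sigma_q\le\xi$, and write $\sigma:=\sigma_q$. Define

$$n_j:=4q2^j,\qquad\psi_j(v):=v^2-\min(v^2,4\sigma_j^2).$$

For $1\le j\le q$, draw one feature $\phi$. Form two conditionally independent averages $v$ and $v'$, each of $n_{j-1}$ conditionally independent copies of $Z$. Set

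$$Y_j:=\psi_j\Big(\frac{v+v'}2\Big)-\frac{\psi_{j-1}(v)+\psi_{j-1}(v')}2.$$

Average $2^{q-j}$ independent copies of $Y_j$, each with a fresh feature. Let $\Sigma$ be the sum of these averages over $j$, computed independently across levels. The cost is $\mathcal O(Dq^22^q)$.

*Bias.* Since $\psi_0=0$ on $[-1,1]$, the expectations telescope to $\mathbb E\Sigma=\mathbb E\psi_q(\bar Z)$, where $\bar Z$ averages $n_q$ copies with a common feature. We have $0\le\mathbb E\bar Z^2-\theta^2\le1/n_q\le\sigma^2$. Hence $|\mathbb E\Sigma-\theta^2|\le4\sigma^2$.

*Variance.* By Hoeffding's inequality, the three bounds

$$|v-m|\le\sigma_{j-1},\qquad|v'-m|\le\sigma_{j-1},\qquad\Big|\frac{v+v'}2-m\Big|\le\sigma_j$$

hold together, except with probability at most $6e^{-2q}\le6\sigma^4$. Suppose that they hold. If $|m|\le\sigma_j$, all three terms of $Y_j$ vanish. For any $m$, the squares in $Y_j$ contribute $-(v-v')^2/4\in[-2\sigma_j^2,0]$, and the minima contribute a number in $[-4\sigma_j^2,8\sigma_j^2]$. So $|Y_j|\le8\sigma_j^2$. Since $|Y_j|\le1$ always,

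$$\mathbb EY_j^2\le64\sigma_j^4\,\mathbb P(|m|>\sigma_j)+6\sigma^4.$$

Now $2^{j-q}=\sigma^2/\sigma_j^2$ and $\sum_j\sigma_j^2\mathbf 1\{\sigma_j<|m|\}\le2m^2$. Therefore

$$\operatorname{Var}\Sigma\le128\sigma^2\theta^2+12\sigma^4.$$

*Conclusion.* By Chebyshev's inequality, $|\Sigma-\theta^2|\le23\sigma\theta+11\sigma^2$ with probability at least $3/4$. On that event, $\hat\theta:=\sqrt{\max(\Sigma,0)}$ satisfies

$$|\hat\theta-\theta|\max\big(\theta,|\hat\theta-\theta|\big)\le|\hat\theta^2-\theta^2|\le23\sigma\theta+11\sigma^2.$$

This forces $|\hat\theta-\theta|\le24\sigma$, so $\sqrt8\,\hat\theta$ has error at most $68\sigma\le\xi$. The median of $\mathcal O(\ln(2/\delta))$ independent repetitions has the required success probability. ∎

## Appendix B: Proofs of Proposition 1 and Theorems 1 and 3

*Proof of Proposition 1:* Put $n:=|S|+|S'|$ and $\gamma':=\gamma(S')$. Give each segment a frame that attains its minimum in $W$. Let $C(S)$ and $C(S')$ be the sums of the true costs $C(I,F)$ for these frames. By Lemma 1,

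$$C(S)\ge V(S),\qquad 0\le E:=C(S')-V(S')\le8n\gamma'/p.$$

Call a dyadic interval *shared* if it lies within a segment of $S$ and within a segment of $S'$. The maximal shared intervals form a segmentation $U$, which is the union of $\mathcal D(A)$ over the cells $A$ of the common refinement. Thus $|U|\le2Ln$. By (4), $V(U)$ is the sum of $h(B)$ over all shared $B$.

These shared terms occur in the expansions (4) of both $C(S)$ and $C(S')$. Removing them leaves two sums of nonnegative coefficients,

$$R:=C(S)-V(U),\qquad R':=C(S')-V(U).$$

The sum $R$ has at most $2L|S|$ terms of type $e$. Each remaining term $h(B)$ has $B$ straddling a change-point of $S'$, so there are at most $L|S'|$ of them. By symmetry, $R$ and $R'$ have at most $3Ln$ terms in total. Moreover, using (F2),

$$R-R'\ge V(S)-V(S')-E,\qquad R'\le2Ln\gamma'+E. \tag{11}$$

By (5), every coefficient satisfies

$$|\tilde z-z|\le2\tau\sqrt{\beta_0z}+\tau^2\beta_0\le\tau(z+2\beta_0).$$

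The estimates of the shared terms cancel exactly in $W(S)-W(S')$. Hence

$$(1-\tau)\big(W(S)-W(S')\big)\ge(1-\tau)(R-R')-2\tau R'-6\tau Ln\beta_0.$$

Insert (11), divide by $1-\tau$, and use $\tau\le1/3$. This gives

$$V(S)-V(S')\le W(S)-W(S')+n\Big[\Big(\frac{16}p+6\tau L\Big)\gamma'+9\tau L\beta_0\Big].$$

The choices of $p$ and $\tau$ yield (8). ∎

*Proof of Theorem 1:* Section II-E gives the costs and the probability of (5). Assume that (5) holds.

(a) Let $J$ be a union of consecutive segments of $\widehat S$. Since $W$ is additive over segments, $\widehat S_J$ minimizes $W(S)+(1+\eta/2)\beta|S|$ over the segmentations of $J$. Let $S^\circ$ minimize $V(S)+(1+\eta)\beta|S|$ over the same set. By (F1), $\gamma(S^\circ)\le2(1+\eta)\beta\le4\beta$. Since $\beta_0\le\beta$, inequality (8) gives

$$\begin{aligned}V(\widehat S_J)-V(S^\circ)&\le\big(1+\tfrac\eta2\big)\beta\big(|S^\circ|-|\widehat S_J|\big)+\tfrac\eta2\beta\big(|S^\circ|+|\widehat S_J|\big)\\&=(1+\eta)\beta|S^\circ|-\beta|\widehat S_J|.\end{aligned}$$

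This is (2) for $S^\circ$, and therefore for every segmentation of $J$.

(b) Refinement does not increase $V$, so some $S^\circ$ with exactly $K$ change-points attains $V_K$. By (F1), $\gamma(S^\circ)\le V_K-V_{K+2}$. Apply (8) to $\widehat S$ and $S^\circ$, using $W(\widehat S)\le W(S^\circ)$. ∎

*Proof of Theorem 3:* Exact coefficients satisfy (5) with $\tau=\beta_0=0$. The proofs of (8) and of Theorem 1(a) remain valid for these values, and they do not use boundedness of the signal. There are $\mathcal O(pLT)$ edge weights, each costing $\mathcal O(d)$ operations. ∎

## Appendix C: Proof of Theorem 2

The proof compares $\widehat S$ with local modifications, as is done for exact scalar least squares in [12], [25]. Work on $\Omega$ and write $\hat f:=P_{\widehat S}y$. Let $J$ be a union of consecutive segments of $\widehat S$, and let $f$ be constant on each of $m$ intervals that partition $J$. Then (2) implies

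$$\beta|\widehat S_J|\le\sum_{t\in J}\big(\|y_t-f_t\|^2-\|y_t-\hat f_t\|^2\big)+(1+\eta)\beta m. \tag{12}$$

*Part (a).* Take $J=(0,T]$ and $f=P_Su$. Expanding (12) gives

$$\|\hat f-u\|^2+\beta|\widehat S|\le\|f-u\|^2+2\langle\varepsilon,\hat f-f\rangle+2\beta|S|.$$

The signal $\hat f-f$ has at most $n:=|\widehat S|+|S|$ constant pieces. By the Cauchy–Schwarz inequality,

$$2\langle\varepsilon,\hat f-f\rangle\le2\sqrt{\lambda n}\,\|\hat f-f\|\le4\lambda n+\tfrac12\|\hat f-u\|^2+\tfrac12\|f-u\|^2.$$

Since $4\lambda\le\beta$, rearranging proves (a).

*Part (b).* Let $J_k:=(t_k^\star,t_{k+1}^\star]$, and let $\mu_k$ be the value of $u$ on $J_k$.

*Step 1: No segment extends far on both sides of a change.* Let $I\in\widehat S$. By (2) on $J=I$ and (F1), $\gamma(I)\le3(1+\eta)\beta-\beta\le3\beta$. Consequently,

$$|I\cap J_k|^{1/2}\,\|\bar y_I-\mu_k\|\le\sqrt{3\beta}+\sqrt\lambda\le2\sqrt\beta.$$

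The triangle inequality and (10) give

$$\min\big(|I\cap J_{k-1}|,|I\cap J_k|\big)\le\frac{16\beta}{\kappa_k^2}\le\frac{16}{C_0}\min(\Delta_{k-1},\Delta_k). \tag{13}$$

*Step 2: Each regime has a main segment with an accurate level.* Two consecutive segments of $\widehat S$ cannot both lie in $J_k$. Otherwise, (12) on their union with $f=\mu_k$ would give $2\beta\le2\lambda+5\beta/4$, which is false. So $J_k$ meets at most three segments. Choose one of them, $I_k$, whose overlap $O_k:=I_k\cap J_k$ has at least $\Delta_k/3$ points.

By (13), $I_k$ meets each neighbor $J_{k\pm1}$ in at most $16\min(\Delta_k,\Delta_{k\pm1})/C_0$ points. Hence it meets no further regime, and $I_0,\dots,I_{K^\star}$ are distinct and in increasing order.

Put $\nu_k:=\bar y_{I_k}$. The residuals sum to zero on $I_k$, and $I_k\setminus O_k$ consists of at most two intervals, each of length at most $16\Delta_k/C_0$. Thus

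$$|O_k|\,\|\bar y_{O_k}-\nu_k\|\le2\sqrt{48\beta\Delta_k/C_0}.$$

Also $\|\bar y_{O_k}-\mu_k\|\le\sqrt{3\lambda/\Delta_k}$. Since $\lambda\le\beta/C_0$, we obtain

$$\sqrt{\Delta_k}\,\|\nu_k-\mu_k\|\le\big(6\sqrt{48}+\sqrt3\big)\sqrt{\beta/C_0}\le44\sqrt{\beta/C_0}. \tag{14}$$

It follows that every interval $A\subset J_k$ satisfies

$$|A|\,\|\bar y_A-\nu_k\|^2\le45^2\beta/C_0\le\beta/9. \tag{15}$$

*Step 3: There are no other segments.* Fix $1\le k\le K^\star$. Let $J$ be the smallest interval containing $I_{k-1}$ and $I_k$, and put $\hat m:=|\widehat S_J|$. On $J$, let $f$ equal $\nu_{k-1}$ up to $t_k^\star$ and $\nu_k$ afterwards.

Cutting $\widehat S_J$ at $t_k^\star$ gives at most $\hat m+1$ cells. On the first and last cells, $f=\hat f$. Every other cell lies in $J_{k-1}$ or in $J_k$. By (3) and (15), each of these contributes at most $\beta/9$ to the sum in (12). Hence $\hat m\le(\hat m-1)/9+5/2$, which forces $\hat m=2$. So $I_{k-1}$ and $I_k$ are adjacent.

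Next, apply (12) with $f=\nu_0$ to the union of $I_0$ and all earlier segments. If there are $\hat m$ segments in this union, the same reasoning gives $\hat m\le(\hat m-1)/9+5/4$, so $\hat m=1$. Thus $I_0$ is the first segment. Symmetrically, $I_{K^\star}$ is the last. This proves that $\widehat S=\{I_0,\dots,I_{K^\star}\}$.

*Step 4: Localization.* Let $w_k$ be the largest $w\ge1$ such that the noise sum over $(t_k^\star-w,t_k^\star]$ or $(t_k^\star,t_k^\star+w]$ has norm greater than $\kappa_kw/8$. Only intervals within $(0,T]$ are considered, and $w_k=0$ if there is no such $w$. Put $X_k:=\kappa_k^2w_k$. On $\Omega$, we have $X_k\le64\lambda$.

Suppose that $\hat t_k>t_k^\star+w_k$; the case $\hat t_k<t_k^\star-w_k$ is symmetric. Let $A:=(t_k^\star,\hat t_k]\subset J_k$. With $J$ and $f$ as at the start of Step 3, inequality (12) reads

$$|A|\big(\|\bar y_A-\nu_{k-1}\|^2-\|\bar y_A-\nu_k\|^2\big)\le2\eta\beta.$$

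Since $|A|>w_k$, we have $\|\bar y_A-\mu_k\|\le\kappa_k/8$. By (10) and (14), both $\|\nu_{k-1}-\mu_{k-1}\|$ and $\|\nu_k-\mu_k\|$ are at most $\kappa_k/8$. The bracket is therefore at least $(3\kappa_k/4)^2-(\kappa_k/4)^2=\kappa_k^2/2$. Hence $\kappa_k^2|A|\le4\eta\beta$.

For the tail bound, put $n:=256M^2z/\kappa_k^2$. Apply (9) on each side of $t_k^\star$ and to each range $2^in\le w<2^{i+1}n$. For $z\ge1$, this gives

$$\mathbb P(w_k\ge n)\le4\sum_{i\ge0}e^{-2^iz}\le7e^{-z}.\qquad∎$$

## Appendix D: Proof of Proposition 2

Karthik and Manurangsi [26] prove the following under SETH. For every $\delta>0$, there is a constant $s$ such that no $\mathcal O(n^{2-\delta})$ algorithm finds a Euclidean closest pair among $n$ points of $\{0,1\}^d$ with $d=(\log n)^s$.

Take such points $x_1,\dots,x_n$ and an integer $0\le r\le d$. Append the points $x_{n+i}:=((i+1)(d+1),0,\dots,0)$ for $1\le i\le n$, so that $T=2n$. Each appended point has squared distance greater than $d$ from every other point. Put

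$$k(x,x'):=T^{-3\|x-x'\|^2},\qquad a:=T^{-3r},\qquad\beta:=1+a/T.$$

Expanding the segment costs gives

$$V(S)+\beta|S|=T+\frac aT|S|-G(S),\qquad G(S):=\sum_{I\in S}\frac1{|I|}\sum_{\substack{t,t'\in I\\t\ne t'}}k(x_t,x_{t'}).$$

Suppose that no pair has squared distance at most $r$. Then $0\le G(S)\le a/T^2$ for every $S$, so the one-segment segmentation is the unique minimizer.

Suppose instead that such a pair exists. The off-diagonal kernel sum $\Gamma$ over the first $n$ points is then at least $2a$. Cutting at $n$ increases $G$ by at least

$$\frac\Gamma n-\frac\Gamma T-\frac a{T^2}\ge\frac{2a}T-\frac a{T^2}>\frac aT.$$

So the one-segment segmentation is not a minimizer.

One exact solution of (1) thus decides whether the smallest squared distance is at most $r$, and $d+1$ calls determine that distance. To find a pair, split the remaining original points into three nearly equal groups. Replace by distant points a group whose removal preserves the smallest distance, and repeat. This takes $\mathcal O(\ln n)$ further calls. An algorithm as in Proposition 2 would therefore find a closest pair in time $\mathcal O(n^{2-\delta/2})$ for every fixed $s$, which contradicts [26]. ∎
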